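\documentclass[10pt]{article}
\usepackage[hmargin=1.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Regret}{Regret}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Fsym}{\Fs_{\mathrm{sym}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}

\title{A Midpoint Proof of the Adaptive Regret Bound\\
for Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of McMahan and Streeter
(2010), the regret bound for follow the proximally-regularized leader
with arbitrary positive semidefinite regularization matrices.  Earlier
proofs first decompose the regret into terms that compare consecutive
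iterates, and then control those terms by convex analysis.  Ours is an
induction on the bound itself.  The bound for a comparator $x$ follows
from the previous round's bound for the midpoint of $x$ and the point
just played, by one application of the parallelogram law.  The proof
needs no lemmas, projections, duality, or first-order optimality
conditions.  Replacing the midpoint by another point of the segment
gives the sharper and more general form of the bound found in later
work, and allows inexact updates.
\end{abstract}

\section{Introduction}

An online convex optimization problem is played over $T$ rounds on a
closed, bounded convex set $\Fs \subseteq \R^n$ containing the origin.
In round $t$ the learner commits to $x_t \in \Fs$, sees a convex
function $f_t$, and pays $f_t(x_t)$.  The regret against a comparator
$x \in \Fs$ is
\[
  \Regret(x) \equiv \sum_{t=1}^T \big(f_t(x_t) - f_t(x)\big).
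\]

\citet{ms10} showed that a learner who adapts its regularization to the
observed gradients can have a regret bound within a constant factor of
the best bound of the same form chosen in hindsight.  All of their
guarantees come from one regret bound, their Theorem~2, which they
derive from six lemmas.  Later analyses are shorter, but keep the
division into a regret decomposition and a stability estimate (see
Section~\ref{sec:related}).  We show that the theorem can be proved
without either.

\subsection{Follow the proximally-regularized leader}

The algorithm, FTPRL, starts at $x_1 = 0$.  After round $t$ it takes a
subgradient $g_t$ of $f_t$ at $x_t$, chooses a positive semidefinite
matrix $Q_t$, and forms the regularizer
\[
  r_t(x) = \tfrac12 (x - x_t)^\top Q_t (x - x_t).
\]
Its next point is
\begin{equation}\label{eq:update}
  x_{t+1} = \argmin_{x \in \Fs}\ \sum_{\tau=1}^t
     \big(r_\tau(x) + g_\tau \cdot x\big).
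\end{equation}
We require $Q_1$ to be positive definite, so the minimizer is unique.
Every argument below concerns a single run of the algorithm.  The
matrices and losses may therefore depend on the past in any way.

\subsection{The role of the midpoint}

Consider the slack in the desired bound, that is, the bound minus the
linearized regret, as a function of the comparator.  Up to a constant,
this function is the objective in Equation~\eqref{eq:update}.  So FTPRL
always plays the comparator against which its guarantee is tightest.

The slack is quadratic, and hence its value at $x$ is determined by its
curvature and its values at $x_t$ and at the midpoint $(x + x_t)/2$.
Before round $t$, the value at the midpoint is non-negative by
induction, and it is at least the value at $x_t$ by the choice of
$x_t$.  The curvature term combines with the new gradient to form a
perfect square.  Section~\ref{sec:analysis} writes this out.
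Section~\ref{sec:ratios} then derives the competitive guarantees of
\citet{ms10}, so that these too have complete proofs here.

\subsection{Notation and technical background}

A subscript $1{:}t$ denotes a sum over rounds, as in $Q_{1:t} = Q_1 +
\dots + Q_t$, and $\norm{\cdot}$ is the Euclidean norm.  We let $A_t$ be
the symmetric positive definite square root of $Q_{1:t}$.  The
definition of a subgradient gives the usual reduction to linear losses
\citep{zinkevich03},
\begin{equation}\label{eq:linear}
  f_t(x_t) - f_t(x) \le g_t \cdot (x_t - x).
\end{equation}
The only other fact we need is the parallelogram law: if $p(x)$ equals
$\frac12 \norm{Ax}^2$ plus an affine function of $x$, then expanding the
squares gives
\begin{equation}\label{eq:para}
  p(m + d) = 2p(m) - p(m - d) + \norm{Ad}^2 .
\end{equation}

\section{Analysis of FTPRL}\label{sec:analysis}

The following is Theorem~2 of \citet{ms10}, with the same hypotheses and
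constants.  They state it for the comparator $x$ that minimizes
$f_{1:T}$ over $\Fs$.

\begin{theorem}\label{thm:main}
Let $\Fs \subseteq \R^n$ be closed, bounded and convex, with $0 \in
\Fs$.  Let $Q_1$ be positive definite and $Q_2, \dots, Q_T$ positive
semidefinite.  Then, for every $x \in \Fs$, FTPRL satisfies
\[
  \Regret(x) \le r_{1:T}(x) + \sum_{t=1}^T \norm{A_t^{-1} g_t}^2 .
\]
\end{theorem}

\begin{proof}
By Equation~\eqref{eq:linear}, it is enough to show that the slack
\[
  S_t(x) = \sum_{\tau=1}^t \Big( r_\tau(x) + g_\tau \cdot (x - x_\tau)
            + \norm{A_\tau^{-1} g_\tau}^2 \Big)
\]
is non-negative on $\Fs$.  We use induction on $t$, starting from $S_0 =
0$.  Given $x \in \Fs$, let $m = (x + x_t)/2$ and $d = (x - x_t)/2$.
Since $S_t(x)$ is $\frac12\norm{A_t x}^2$ plus an affine function,
Equation~\eqref{eq:para} gives
\begin{align*}
  S_t(x) &= 2 S_t(m) - S_t(x_t) + \norm{A_t d}^2 \\
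   &= 2 S_{t-1}(m) - S_{t-1}(x_t) + 2 r_t(m)
      + \underbrace{2 g_t \cdot d + \norm{A_t^{-1} g_t}^2
      + \norm{A_t d}^2}_{=\ \norm{A_t d + A_t^{-1} g_t}^2} .
\end{align*}
Now $m \in \Fs$ by convexity.  So $S_{t-1}(m) \ge 0$ by induction, and
$S_{t-1}(m) \ge S_{t-1}(x_t)$ by Equation~\eqref{eq:update} (trivially
if $t = 1$).  As $r_t(m) \ge 0$, we conclude that $S_t(x) \ge 0$.
\end{proof}

Later work halves the gradient term of Theorem~\ref{thm:main} and allows
general regularizers and norms \citep{mcmahan10,mcmahan17}.  The
argument above gives these extensions as well, once the midpoint is
replaced by $x_t + \theta(x - x_t)$.  The role of
Equation~\eqref{eq:para} is then played by the definition of strong
convexity: $h$ is \emph{$1$-strongly convex} on $\Fs$ for a norm
$\norm{\cdot}_{(t)}$ if, for all $x, y \in \Fs$ and $\theta \in (0,1)$,
\begin{equation}\label{eq:sc}
  \theta h(x) \ge h\big(y + \theta(x - y)\big) - (1 - \theta) h(y)
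     + \tfrac12 \theta(1 - \theta) \norm{x - y}_{(t)}^2 .
\end{equation}
We write $\norm{\cdot}_{(t),*}$ for the dual norm.

\begin{theorem}\label{thm:general}
Let $\Fs$ be convex and $x_1, \dots, x_T \in \Fs$.  Let $f_1, \dots,
f_T$ be real functions and $r_0, \dots, r_T$ non-negative real functions
on $\Fs$, and put $h_t = r_{0:t} + f_{1:t}$.  Suppose that, for each $t
\ge 1$,
\begin{enumerate}
\item $r_t(x_t) = 0$, and $g_t$ is a subgradient of $f_t$ at $x_t$;
\item $h_{t-1}(x_t) \le h_{t-1}(y) + \eps_t$ for all $y \in \Fs$;
\item $h_t$ is $1$-strongly convex on $\Fs$ for a norm
  $\norm{\cdot}_{(t)}$.
\end{enumerate}
Then, for every $x \in \Fs$ and $\theta \in (0,1)$,
\[
  \Regret(x) \le r_{0:T}(x)
    + \frac{1}{2(1-\theta)} \sum_{t=1}^T \norm{g_t}_{(t),*}^2
    + \frac{1-\theta}{\theta}\, \eps_{1:T} .
\]
\end{theorem}

The proof is in Appendix~\ref{sec:appendix}, and nothing else in the
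paper depends on it.  With exact updates ($\eps_t = 0$), letting $\theta
\to 0$ gives the coefficient $\frac12$ of
\citet[Theorem~2]{mcmahan17}.  FTPRL is the case of linearized losses,
$r_0 = 0$ and $\norm{y}_{(t)} = \norm{A_t y}$.  There, the choice
$\theta = \frac12$ shows that solving Equation~\eqref{eq:update} only
approximately adds just the sum of the errors in objective value to the
bound of Theorem~\ref{thm:main}.

\section{Adaptive Algorithms and Competitive Ratios}\label{sec:ratios}

Let $\Fsym = \{x - x' \mid x, x' \in \Fs\}$.  Theorem~\ref{thm:main}
bounds the regret against every $x \in \Fs$ by
\begin{equation}\label{eq:br}
  B_R \equiv \frac12 \sum_{t=1}^T \max_{y \in \Fsym} y^\top Q_t y
     + \sum_{t=1}^T g_t^\top Q_{1:t}^{-1} g_t .
\end{equation}
A rule for choosing the $Q_t$ is \emph{$\kappa$-competitive} with a
class of matrices if its $B_R$ is at most $\kappa$ times the $B_R$, on
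the same gradients, of every sequence $Q'_1, \dots, Q'_T$ of positive
semidefinite matrices from that class with $Q'_1$ positive definite.

The rules and guarantees in this section are those of
\citet[Corollaries~1 and~2, Theorems~3 and~6]{ms10}, and the
calculations are condensed from theirs.  Like them, we assume that no
coordinate of $g_1$ vanishes, which makes $Q_1$ positive definite.  We
also use an inequality of \citet{auer02}: if $0 = G_0 < G_1 \le \dots
\le G_T$, then
\begin{equation}\label{eq:sum}
  \sum_{t=1}^T \frac{G_t - G_{t-1}}{\sqrt{G_t}}
  \le \sum_{t=1}^T 2\big(\sqrt{G_t} - \sqrt{G_{t-1}}\big)
  = 2\sqrt{G_T}.
\end{equation}

\subsection{Diagonal regularization}

\begin{corollary}\label{cor:diag}
Let $\Fs$ have width $D_i > 0$ in coordinate $i$, let $G_{t,i} =
\sum_{\tau \le t} g_{\tau,i}^2$, and choose $Q_{1:t} =
\diag(2\sqrt{G_{t,i}}/D_i)$.  Then $B_R \le 2\sum_i D_i \sqrt{G_{T,i}}$.
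If $\Fs$ contains an axis-parallel box with sides $D_i/\beta$, this rule
is $\sqrt2\beta$-competitive with diagonal matrices.  In particular, it
is $\sqrt2$-competitive when $\Fs$ is itself an axis-parallel box.
\end{corollary}

\begin{proof}
Each term of Equation~\eqref{eq:br} is at most $\sum_i D_i
\sqrt{G_{T,i}}$: the first because $|y_i| \le D_i$ on $\Fsym$, and the
second by Equation~\eqref{eq:sum}.  For a diagonal competitor, write
$Q'_{1:T} = \diag(\lambda_i)$.  The vector with entries $D_i/\beta$ lies
in $\Fsym$, and $(Q'_{1:t})_{ii} \le \lambda_i$.  So the competitor's
bound is at least
\[
  \sum_{i=1}^n \left( \frac{\lambda_i D_i^2}{2\beta^2}
     + \frac{G_{T,i}}{\lambda_i} \right)
  \ge \frac{\sqrt2}{\beta} \sum_{i=1}^n D_i \sqrt{G_{T,i}} . \qedhere
\]
\end{proof}

\subsection{Regularization on hyperspheres and hyperellipsoids}

\begin{corollary}\label{cor:scale}
Let $M$ be symmetric positive definite, $D = \max_{y \in \Fsym}
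\norm{My} > 0$, and $G_t = \sum_{\tau \le t} \norm{M^{-1} g_\tau}^2$.
Choose $Q_{1:t} = (2\sqrt{G_t}/D) M^2$.  Then $B_R \le 2D\sqrt{G_T}$.
If $\Fs = \{x \mid \norm{Mx}_p \le 1\}$, this rule is
$\sqrt2$-competitive with all positive semidefinite matrices when $p =
2$.  When $1 \le p < 2$, it is $\sqrt2$-competitive with the matrices
$Q$ that are diagonal in the coordinates $Mx$, meaning that
$M^{-1}QM^{-1}$ is diagonal.
\end{corollary}

\begin{proof}
Replacing $y$, $g_t$, $Q_t$ by $My$, $M^{-1}g_t$, $M^{-1}Q_tM^{-1}$
leaves $B_R$ unchanged, so we may take $M = I$.  Each term of
Equation~\eqref{eq:br} is then at most $D\sqrt{G_T}$: the first because
$\norm{y} \le D$ on $\Fsym$, and the second by
Equation~\eqref{eq:sum}.  On the unit $L_p$ ball with $p \le 2$ we have
$D = 2$, so $B_R \le 4\sqrt{G_T}$.

For a competitor, let $\lambda$ be the largest eigenvalue of $Q'_{1:T}$
and $v$ a corresponding unit eigenvector, taken to be a coordinate
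vector in the diagonal case.  Then $2v \in \Fsym$, and no $Q'_{1:t}$ has
an eigenvalue above $\lambda$.  So the competitor's bound is at least
$2\lambda + G_T/\lambda \ge 2\sqrt{2G_T}$.
\end{proof}

\section{Related work}\label{sec:related}

The original proof of Theorem~\ref{thm:main} uses the be-the-leader
lemma of \citet{kv05} to reduce the regret to the terms $g_t \cdot (x_t
- x_{t+1})$.  It then writes both iterates as projections of
unconstrained minimizers, shows that projection is non-expansive in the
norm $\norm{A_t\,\cdot}$, and applies the dual norm inequality.
\citet{duchi11} obtained related bounds at the same time for mirror
descent and dual averaging.

The simplest later proofs that we know are the following, each of which
covers general regularizers.  \citet{mcmahan10,mcmahan17} strengthens
the regret decomposition to the Strong FTRL Lemma; the 2017 survey
bounds its terms with a second lemma, on how the minimum of a strongly
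convex function responds to a perturbation, which rests on Fenchel
conjugates.  \citet[Chapter~7]{orabona19} states the decomposition as an
equality, and bounds its terms using a subgradient inequality for
strongly convex functions and the optimality condition for the
constrained minimizer.  \citet{joulani17} bound the regret of the
look-ahead points $x_{t+1}$ with negative Bregman terms, which then
absorb $g_t \cdot (x_t - x_{t+1})$ through the Fenchel--Young inequality.

Suppose these proofs are specialized to quadratics and their lemmas are
merged.  Three steps remain.  One telescopes the objective values along
the iterates.  One proves, by a first-order condition or a limit, that
the objective grows quadratically away from its constrained minimizer.
Finally one applies Young's inequality.  Our proof keeps the last step,
as a completed square, and replaces the first two by an algebraic
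identity at three collinear points.  It never compares $x_t$ with
$x_{t+1}$.  It uses the optimality of $x_t$ only to compare two function
values, which is why inexact updates need no separate analysis.

The ingredients have precedents.  Induction over all comparators at once
is how the be-the-leader lemma is proved \citep{kv05}, and
\citet{rakhlin13} use it in their analysis of optimistic FTRL.  In both,
the induction hypothesis is applied at an iterate.  Maintaining a lower
bound on an accumulated model is the idea of estimate sequences and dual
averaging \citep{nesterov04,nesterov09}.  Testing a minimizer against a
midpoint with the parallelogram law is the classical proof of the
Hilbert space projection theorem, and \citet{bousquet02} test
regularized minimizers against convex combinations to prove stability.
Our contribution is to apply the induction hypothesis and the optimality
of $x_t$ at the same point, the midpoint of the iterate and the
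comparator, so that the theorem reduces to one identity.  We are not
aware of an earlier proof of this form.  We claim no novelty for the
bounds with exact updates, and additive bounds for approximate leaders
appear, for the perturbed leader, in \citet{bental15}.

\section{Conclusions}

The regret bound for FTPRL follows from its own instance one round
earlier, with the comparator moved halfway toward the last point played.
Each hypothesis has a visible role.  Convexity of $\Fs$ makes the
midpoint feasible, the update makes its slack at least that of $x_t$,
and centering $r_t$ at $x_t$ lets the curvature of $Q_t$ be used in the
round in which it is chosen.  The same step handles general norms and
inexact updates.

\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{sec:appendix}

\begin{proof}
Fix $\theta \in (0,1)$ and define
\[
  c_t = \frac{\norm{g_t}_{(t),*}^2}{2(1-\theta)}
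        + \frac{1-\theta}{\theta}\,\eps_t ,
  \qquad
  S_t(x) = h_t(x) + \sum_{\tau=1}^t \big(c_\tau - f_\tau(x_\tau)\big).
\]
The theorem says that $S_T \ge 0$ on $\Fs$.  We use induction on $t$,
starting from $S_0 = r_0 \ge 0$.  Given $x \in \Fs$, let $z = x - x_t$
and $m = x_t + \theta z \in \Fs$.  The first two hypotheses and $r_t(m)
\ge 0$ give
\begin{align*}
  S_t(m)   &\ge S_{t-1}(m) + \theta\, g_t \cdot z + c_t , \\
  S_t(x_t) &= S_{t-1}(x_t) + c_t \le S_{t-1}(m) + \eps_t + c_t .
\end{align*}
By the third hypothesis, Equation~\eqref{eq:sc} holds for $h = S_t$ and
$y = x_t$.  Substituting these two bounds and dividing by $\theta$,
\[
  S_t(x) \ge S_{t-1}(m) + g_t \cdot z
     + \frac{1-\theta}{2} \norm{z}_{(t)}^2
     + \frac{\norm{g_t}_{(t),*}^2}{2(1-\theta)} .
\]
The last two terms sum to at least $\norm{g_t}_{(t),*} \norm{z}_{(t)}
\ge -g_t \cdot z$.  Hence $S_t(x) \ge S_{t-1}(m) \ge 0$.
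\end{proof}

\end{document}
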